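# Worst-case Decay of the Covariance Coefficient in the Best Basis for Quasi-associated Hilbertian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Limit theorems for kernel estimates from quasi-associated Hilbertian data assume a rate of decay for a covariance coefficient computed in an unspecified orthonormal basis. This paper determines the rates that a good choice of basis can guarantee. We consider the stationary sequences whose autocovariance operator at lag $j$ has $k$-th singular value at most $s_{j,k}$, for a summable array that is nonincreasing in $k$. Over this class, the worst value of the total coefficient in the best basis equals $\sum_u u\,t_u^*$ up to universal factors, where $t^*$ is the decreasing rearrangement of all the numbers $s_{j,k}/\sqrt k$. We also give a necessary and sufficient condition for a prescribed rate to be attainable throughout the class. The lower bounds are reached by Gaussian sequences, which are quasi-associated in every basis. For $s_{j,k}=j^{-a}k^{-b}$ with $a>2$ and $b>3/2$, the optimal guaranteed rate beyond lag $m$ is $m^{2-a}$. This is one power slower than in finite dimension, and the loss already occurs for autocovariances of rank at most one.

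**Keywords:** Covariance coefficient; quasi-associated data; functional time series; choice of basis; singular values; matrix rigidity.

## 1. Introduction

Kernel estimation from curves observed over time has been developed under several forms of dependence. Quasi-association, introduced by Bulinski and Suquet (2001), is attractive because it measures dependence by ordinary covariances. It covers positively and negatively associated variables, as well as all Gaussian systems (Shashkin, 2002).

Douge (2010) carried the notion to Hilbert spaces by means of coordinates. Douge (2018) obtained the asymptotic normality of the kernel regression estimate when a covariance coefficient $\lambda_m$ decays polynomially. Daoudi and Mechab (2019) studied the conditional distribution function when it decays exponentially, which is their hypothesis (H6). This coefficient adds the absolute covariances between all coordinates at all lags from $m$ on. It depends on the basis, whereas the estimates do not. One may therefore ask: *how fast can $\lambda_m$ be made to decay by choosing the basis?*

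The difficulty is that one basis has to serve infinitely many operators, which need not be symmetric or commute. The closest earlier work belongs to operator theory. Müller and Tomilov (2021) survey the sparse forms that a change of basis can produce, including the staircase forms obtained by orthonormalization. In the opposite direction, von Neumann (1942) and Herrero and Szarek (1986) showed by volume arguments that some matrices are far from block diagonal in every basis. Matrices that are far from "sparse plus low rank" in a fixed basis go back to Valiant (1977). None of these results gives the size of the coefficient.

Our contribution is the worst-case answer, up to universal constants, for any summable array of bounds on the singular values of the autocovariances. Orthonormalizing the singular vectors in a suitable order is optimal. The lags compete for the first places in this order, so the answer cannot be found one lag at a time. We use Douge's definition.

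**Definition 1.1.** *A sequence $(Z_i)$ in a Hilbert space is quasi-associated with respect to an orthonormal basis if, for every $d$, the vectors $Z_i^{(d)}=(Z_i^1,\dots,Z_i^d)$ of its first $d$ coordinates satisfy*

$$|Cov(f(Z_i^{(d)},i\in I),\,g(Z_j^{(d)},j\in J))|\le Lip(f)Lip(g)\sum_{i\in I}\sum_{j\in J}\sum_{k,l=1}^d|Cov(Z_i^k,Z_j^l)|$$

*for all disjoint finite sets $I,J$ and all bounded functions $f,g$ that are Lipschitz for the $\ell^1$ norm.*

Sections 2 and 3 set out the model and the hypotheses. Section 4 contains the theorems, and Section 5 applies them to explicit rates. The lemmas are proved in Section 6, and Section 7 concludes.

## 2. The model

Let $\mathcal H$ be a real separable Hilbert space of infinite dimension. Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be a stationary square integrable sequence in $\mathcal H\times\mathbb R$. Its autocovariance operators are defined by

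$$\langle\Gamma_ju,v\rangle=Cov(\langle Z_0,u\rangle,\langle Z_j,v\rangle),\qquad j\ge1.$$

A *basis* is an orthonormal basis $\mathbf e=(e^k)_{k\ge1}$ of $\mathcal H$, to which we adjoin $e^0=(0,1)$. Put

$$|T|_{\mathbf e}=\sum_{k,l}|\langle Te^k,e^l\rangle|,\qquad \lambda_m(\mathbf e)=\sum_{j\ge m}|\Gamma_j|_{\mathbf e}.$$

Then $|\Gamma_j|_{\mathbf e}$ is the quantity $\lambda_{i,i+j}$ of Douge (2018) and of Daoudi and Mechab (2019), including the terms that involve $Y$. Up to a factor 2, $\lambda_m(\mathbf e)$ is their covariance coefficient, the index $i$ being held fixed in their sum.

## 3. Notations and hypotheses

We write $\|T\|$ for the operator norm, $\|T\|_2$ for the Hilbert–Schmidt norm and $s_k(T)$ for the singular values. Fix nonnegative numbers $s_{j,k}$, $j,k\ge1$, and consider the following hypotheses.

**(A1)** For each $j$, the sequence $k\mapsto s_{j,k}$ is nonincreasing.

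**(A2)** $\sum_{j,k}s_{j,k}<\infty$.

**(A3)** $s_k(\Gamma_j)\le s_{j,k}$ for all $j,k\ge1$.

Set $t_{j,k}=s_{j,k}/\sqrt k$. A *numbering* is an injective map $\nu$ from $\{(j,k):s_{j,k}>0\}$ to the positive integers. For weights $w_j\in[0,\infty)$, let $t_1^*\ge t_2^*\ge\cdots$ be the decreasing rearrangement of the whole array $(w_jt_{j,k})$, and put

$$\Phi(w)=\sum_{u\ge1}u\,t_u^*.$$

We set $\Phi(w)=\infty$ if the array does not tend to zero, and we agree that $0\cdot\infty=0$. The functional $\Phi$ is nondecreasing and positively homogeneous.

For a finite or square summable matrix $A$, define

$$\rho(A;\kappa,r)=\inf\|A-S-L\|_2,\qquad \sigma(A;\kappa)=\rho(A;\kappa,0),$$

where $S$ has at most $\kappa$ nonzero entries and $L$ has rank at most $r$. Both functions are 1-Lipschitz in $A$.

### Comments on the hypotheses

Hypothesis (A1) only reflects the ordering of singular values. Together, (A2) and (A3) say that the autocovariances are summable in nuclear norm, a standard short memory condition (Panaretos and Tavakoli, 2013). No hypothesis refers to a basis.

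Our upper bounds hold for every sequence satisfying (A3). For a non-Gaussian sequence, quasi-association in the resulting basis remains a separate assumption. For a Gaussian sequence it is automatic.

## 4. Main Results: Optimal Basis and Attainable Rates

**Theorem 4.1.** *There is a universal constant $c>0$ such that, under (A1) and (A2), the following hold for all weights $w$.*

*(i) Every sequence satisfying (A3) has a basis $\mathbf e$ with $\sum_jw_j|\Gamma_j|_{\mathbf e}\le18\,\Phi(w)$.*

*(ii) Some Gaussian sequence satisfying (A3) has $\sum_jw_j|\Gamma_j|_{\mathbf e}\ge c\,\Phi(w)$ in every basis. This includes the case $\Phi(w)=\infty$.*

**Theorem 4.2.** *Assume (A1) and (A2), and let $(\psi_m)_{m\ge1}$ be positive. The following are equivalent.*

*(a) Every sequence satisfying (A3) has a basis with $\sup_m\lambda_m(\mathbf e)/\psi_m<\infty$.*

*(b) Every Gaussian sequence satisfying (A3) has such a basis.*

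*(c) There is a numbering $\nu$ such that*

$$\sup_m\frac1{\psi_m}\sum_{j\ge m}\sum_k\nu(j,k)\frac{s_{j,k}}{\sqrt k}<\infty.$$

The proofs rest on four lemmas, of which the third is the main one.

**Lemma 4.1.** *Assume (A1) and (A2). Let $T_j$ be operators on $\mathcal H\times\mathbb R$ with $s_k(T_j)\le s_{j,k}$. For each numbering $\nu$ there is a basis such that $|T_j|_{\mathbf e}\le18\sum_k\nu(j,k)t_{j,k}$ for all $j$.*

**Lemma 4.2.** *Let $T_j$ be operators on $\mathcal H$ with $\sum_{j,k}s_k(T_j)<\infty$. Some stationary Gaussian sequence has $\Gamma_j=T_j\oplus0$ for all $j\ge1$.*

**Lemma 4.3.** *There is a universal constant $\delta=4^{-p}$, with $p$ a positive integer, that has the following property. Let $(N_j)$ be positive integers with finite sum $D\ge1/\delta$. There are $D\times D$ matrices $B_j$, with $\|B_j\|\le1$ and $\operatorname{rank}B_j\le N_j$, such that for every linear isometry $Q:\mathbb R^D\to\ell^2$,*

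$$\sum_jN_j\,\mathbf 1\Big\{\rho(QB_jQ^T;\delta D^2,\delta N_j)\ge\sqrt{\delta N_j}\Big\}\ge\delta D.$$

**Lemma 4.4.** *Under (A1) and (A2), for all weights $w$ there are operators $T_j$ on $\mathcal H$ with $s_k(T_j)\le s_{j,k}$ and $\sum_jw_j|T_j|_{\mathbf e}\ge c\,\Phi(w)$ in every basis. The constant $c>0$ is universal.*

**Proof of Theorem 4.1.** For (i), suppose $\Phi(w)<\infty$. Discard the lags with $w_j=0$, number the remaining pairs by decreasing $w_jt_{j,k}$, and apply Lemma 4.1. Part (ii) follows from Lemmas 4.4 and 4.2. ∎

**Proof of Theorem 4.2.** By Lemma 4.1, (c) implies (a), and (a) clearly implies (b).

Assume (b). For a probability vector $\beta=(\beta_m)$, put $w_j^\beta=\sum_{m\le j}\beta_m/\psi_m$. Then

$$\sum_jw_j^\beta|\Gamma_j|_{\mathbf e}=\sum_m\beta_m\lambda_m(\mathbf e)/\psi_m,$$

so Theorem 4.1(ii) gives $\Phi(w^\beta)<\infty$ for every $\beta$. Moreover $C=\sup_\beta\Phi(w^\beta)$ is finite. Otherwise we could choose $\beta^i$ with $\Phi(w^{\beta^i})\ge4^i$, and $\beta=\sum_{i\ge1}2^{-i}\beta^i$ would have $\Phi(w^\beta)=\infty$.

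Let $F_n$ be the set of pairs with $j,k\le n$ and $s_{j,k}>0$. Consider the finite game in which one player picks $m\le n$, the other picks a bijection $\nu:F_n\to\{1,\dots,|F_n|\}$, and the second pays

$$\psi_m^{-1}\sum_{(j,k)\in F_n,\ j\ge m}\nu(j,k)t_{j,k}.$$

Against a mixed strategy $\beta$, ordering by decreasing $w_j^\beta t_{j,k}$ costs at most $C$. By the minimax theorem, some random bijection has mean $\bar\nu_n$ satisfying

$$\sum_{(j,k)\in F_n,\ j\ge m}\bar\nu_n(j,k)t_{j,k}\le C\psi_m,\qquad m\le n.$$

In particular $\bar\nu_n(j,k)\le C\psi_1/t_{j,k}$, so a subsequence converges pointwise to some $\bar\nu$. Fatou's lemma gives $\sum_{j\ge m}\sum_k\bar\nu(j,k)t_{j,k}\le C\psi_m$ for all $m$.

The values of $\bar\nu$ at any $u$ distinct pairs add up to at least $u(u+1)/2$. Hence at most $2x$ pairs satisfy $\bar\nu\le x$. Numbering the pairs by increasing $\bar\nu$ gives $\nu\le2\bar\nu$, which proves (c). ∎

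This last rounding step is borrowed from scheduling theory (Hall et al., 1997).

## 5. Application to polynomial and geometric rates

By Lemma 4.2, operators constructed separately for disjoint sets of lags can be realized by a single Gaussian sequence. We use this repeatedly.

**Corollary 5.1.** *Let $s_{j,k}=j^{-a}k^{-b}$ with $a,b>1$.*

*(i) If $a>2$ and $b>3/2$, every sequence satisfying (A3) has a basis with $\lambda_m(\mathbf e)\le Cm^{2-a}$ for all $m$. Some Gaussian sequence satisfying (A3), with every $\Gamma_j$ of rank at most one, has $\lambda_m(\mathbf e)\ge C'm^{2-a}$ for all $m$ and all bases. Here $C,C'>0$ depend only on $a,b$.*

*(ii) If $a\le2$ or $b\le3/2$, some Gaussian sequence satisfying (A3) has $\lambda_m(\mathbf e)=\infty$ for all $m$ and all bases.*

**Proof.** For the upper bound, take $0<\eta<b-3/2$ and number the pairs by increasing $jk^{1+\eta}$. Then $\nu(j,k)\le\zeta(1+\eta)jk^{1+\eta}$, and Lemma 4.1 gives $|\Gamma_j|_{\mathbf e}=O(j^{1-a})$.

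For the lower bound, apply Lemma 4.4 to the array $j^{-a}\mathbf 1\{k=1\}$, separately for each set of weights $\mathbf 1\{2^i\le j<2^{i+1}\}$. For these weights $\Phi\ge2^{-a-1}2^{i(2-a)}$. Therefore

$$\lambda_m(\mathbf e)\ge c\,2^{-a-1}\sum_{i:\,2^i\ge m}2^{i(2-a)}$$

in every basis. This proves (i), and (ii) when $a\le2$. When $b\le3/2$, apply Lemma 4.4 to each single lag, for which $\Phi=\sum_k\sqrt k\,s_{j,k}=\infty$. ∎

In case (i), allowing each lag its own basis would give $\sum_{j\ge m}\inf_{\mathbf e}|\Gamma_j|_{\mathbf e}=O(m^{1-a})$, as in finite dimension. The lost power is thus due to the common basis. For $b>3/2$, a hypothesis $\lambda_m=O(m^{-a_0})$ with $a_0>0$, as in Douge (2018), can be met throughout this class exactly when $a\ge a_0+2$.

**Corollary 5.2.** *Assume (A1) and (A2).*

*(i) Every sequence satisfying (A3) has a basis in which $\lambda_m$ is finite and decays exponentially if and only if $\sum_k\sqrt k\,s_{j,k}$ is finite and decays exponentially in $j$.*

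*(ii) If $s_{j,k}=e^{-\alpha j}k^{-b}$ with $\alpha>0$ and $b>3/2$, the conditions of Theorem 4.2 hold for $\psi_m=me^{-\alpha m}$ and fail for every $\psi_m=o(me^{-\alpha m})$.*

**Proof.** For (i), numbering by increasing $j^2k$ gives $\nu(j,k)\le2j^2k$, which proves sufficiency. Necessity follows from Lemma 4.4 applied to each lag. For (ii), the numbering used in Corollary 5.1 attains $me^{-\alpha m}$. A rate $o(me^{-\alpha m})$ would force $\nu(m,1)=o(m)$, which contradicts injectivity. ∎

**Remark 5.1.** The two indices can interact. Take $s_{j,k}=j^{-2}k^{-3/2}\log^{-\theta}(2jk)$ with $1<\theta\le3$. Both $\sum\sqrt k\,s_{j,k}$ and $\sum j\,s_{j,k}$ converge. However, the number of pairs with $2^i\le jk<2^{i+1}$ is of order $i2^i$, so for unit weights $\Phi\asymp\sum_i i^{2-\theta}=\infty$. Some Gaussian sequence of this class therefore has $\lambda_1=\infty$ in every basis.

**Remark 5.2.** For a single lag and a summable nonincreasing sequence $(s_k)$, Lemmas 4.1 and 4.4 show that every operator on $\mathcal H$ with $s_k(T)\le s_k$ has an absolutely summable matrix in some basis if and only if $\sum\sqrt k\,s_k<\infty$. This holds on the Schatten class of exponent $2/3$, where $k^{3/2}s_k$ is bounded and hence $\sqrt k\,s_k=O(s_k^{2/3})$. It fails for each larger exponent, as $s_k=k^{-3/2}$ shows.

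## 6. Auxiliary results and proofs

We begin with two known results.

**Lemma 6.1.** *(Warren's bound, in the form given by Matoušek (2002), Theorem 6.2.1.) If $u\ge v\ge2$, then $u$ real polynomials of degree at most 2 in $v$ variables take at most $(100u/v)^v$ sign patterns in $\{-,0,+\}^u$.*

**Lemma 6.2.** *(See Meckes (2019), Theorem 5.17.) There is a universal $c_0>0$ with the following property. Let $d\ge4$, and let $F$ be a function of finitely many independent Haar matrices in $SO(d)$. If $F$ is $\ell$-Lipschitz for the $\ell^2$ sum of the Hilbert–Schmidt distances, then*

$$\mathbb P(F\ge\mathbb EF+x)\le\exp(-c_0dx^2/\ell^2),\qquad x>0.$$

We also use the following standard bound. In a normed space of dimension $v$, any subset of a ball of radius $R$ has an $\varepsilon$-net of at most $(1+2R/\varepsilon)^v$ of its own points.

The next lemma replaces an arbitrary basis by a number of coordinates proportional to the dimension, by random sampling in the manner of Maurey. Given positive integers $N_j$, the *weight* of a set of indices is the sum of its $N_j$.

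**Lemma 6.3.** *Let $0<\gamma<1$, and let $q,d$ be positive integers with $n=qd\ge1/\gamma$. Let $Q:\mathbb R^d\to\ell^2$ be an isometry, and let finitely many matrices $B_j$ satisfy*

$$\rho(QB_jQ^T;\gamma d^2,\gamma N_j)<\sqrt{\gamma N_j}.\tag{1}$$

*Then there are an isometry $U:\mathbb R^d\to\mathbb R^n$ and a symmetric matrix $E$ with $\|E\|_2^2\le4d/q$ such that, on a set of indices carrying at least half of the total weight,*

$$\rho(UB_jU^T;9\gamma n^2,\gamma N_j)\le\sqrt{8\gamma N_j}+\big(\|EB_j\|_2^2+\|B_jE\|_2^2\big)^{1/2}.$$

**Proof.** The rows $y_k^T$ of $Q$ satisfy $\sum_ky_ky_k^T=I$. Thus $p_k=\|y_k\|^2/d$ is a probability distribution with $p_k\le1/d$. Draw $k_1,\dots,k_n$ independently from it, and let $V$ have rows $y_{k_a}^T/\sqrt{np_{k_a}}$. Each row has squared norm $1/q$. The matrix $E=V^TV-I$ is centred, and independence gives $\mathbb E\|E\|_2^2\le n/q^2=d/q$.

For an infinite matrix $A$, put $\tilde A_{ab}=A_{k_ak_b}/(n\sqrt{p_{k_a}p_{k_b}})$. By (1), we can write $QB_jQ^T=S+L+R$, where $S$ has at most $\gamma d^2$ nonzero entries, $\operatorname{rank}L\le\gamma N_j$ and $\|R\|_2^2<\gamma N_j$. Then

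$$VB_jV^T=\tilde S+\tilde L+\tilde R,\qquad\operatorname{rank}\tilde L\le\gamma N_j.$$

Off the diagonal, the expected number of nonzero entries of $\tilde S$ is at most $\gamma n^2$, and the expected sum of squares of $\tilde R$ is at most $\gamma N_j$. The diagonal has $n\le\gamma n^2$ entries. By Markov's inequality, for each $j$ the event

$$\|E\|_2^2\le4d/q,\qquad\rho(VB_jV^T;9\gamma n^2,\gamma N_j)\le\sqrt{8\gamma N_j}$$

has probability at least $1-\frac14-\frac18-\frac18=\frac12$. Some sample therefore realizes these events for at least half of the weight.

Write $V=UW$, with $U$ an isometry and $W=(I+E)^{1/2}$. For eigenvalues $x,y\ge0$ of $W$ we have $(xy-1)^2\le(x^2-1)^2+(y^2-1)^2$. Computing in an eigenbasis of $W$ gives

$$\|VB_jV^T-UB_jU^T\|_2^2=\|WB_jW-B_j\|_2^2\le\|EB_j\|_2^2+\|B_jE\|_2^2.\qquad∎$$

The next lemma removes the low rank term, whose norm is not controlled. It uses the extraction argument of Dudley (1978).

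**Lemma 6.4.** *Fix $0<\varepsilon<1$. There is a function $\omega(\gamma)$, tending to 0 with $\gamma$, with the following property. For $0<\gamma<1$ and all $n,N\ge1$, there is a set $\mathcal P_N$ of at most $\exp(\omega(\gamma)nN)$ matrices of size $n\times n$ such that*

$$\|M\|_2\le\sqrt N\quad\text{and}\quad\rho(M;9\gamma n^2,\gamma N)<\varepsilon\sqrt N$$

*imply $\sigma(M-P;11\gamma n^2)\le2\varepsilon\sqrt N$ for some $P\in\mathcal P_N$.*

**Proof.** Let $r=\lfloor\gamma N\rfloor$. If $r=0$, take $\mathcal P_N=\{0\}$. Otherwise put $\theta=\varepsilon\sqrt N/n$ and $\ell=\lceil1/(\varepsilon\sqrt\gamma)\rceil$. Let $\chi$ round each entry to the nearest point of $\{-\ell\theta,\dots,\ell\theta\}$, with ties rounded up. Choose for $\mathcal P_N$ a maximal family of matrices $\chi(L)$, $\operatorname{rank}L\le r$, any two of which differ in more than $\gamma n^2$ positions.

Put $v=2nr$ and $y=v^{-1}\log|\mathcal P_N|$. Suppose $y\ge1$, and draw $u=\lceil2vy/\gamma\rceil\le3vy/\gamma$ positions independently and uniformly. The probability that some two members agree at all of them is at most $\frac12|\mathcal P_N|^2e^{-\gamma u}<1$. So some $u$ positions distinguish all the members.

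Write $L=FG^T$ with $F,G$ of size $n\times r$. The values of $\chi(L)$ at these positions are determined by the signs of $2\ell u$ quadratic polynomials in $v$ variables. Lemma 6.1 gives $e^y\le600\ell y/\gamma$. Since $y\le e^{y/2}$, we get $y\le2\log(600\ell/\gamma)$, which also holds when $y<1$. We may thus take $\omega(\gamma)=4\gamma\log(600\ell/\gamma)$.

Now write $M=S+L+R$ according to the hypothesis, with $\|R\|_2<\varepsilon\sqrt N$. Choose $P\in\mathcal P_N$ differing from $\chi(L)$ in at most $\gamma n^2$ positions. At most $N/(\ell\theta)^2\le\gamma n^2$ entries of $M$ exceed $\ell\theta$ in modulus. Outside these two sets and the support of $S$, we have $|M_{ab}-P_{ab}|\le|R_{ab}|+\theta/2$. The conclusion follows. ∎

### 6.1 Proof of Lemma 4.1

For each $j$, rearranging the values $\nu(j,\cdot)$ in increasing order does not increase $\sum_k\nu(j,k)t_{j,k}$. We may therefore assume that $\nu$ increases in $k$. Write the singular value decompositions

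$$T_j=\sum_ls_l(T_j)\langle\cdot,u_{j,l}\rangle v_{j,l}.\tag{2}$$

Form a list that starts with $e^0$. Run through the pairs $(j,k)$ in the order $\nu$, and append the vectors $u_{j,l},v_{j,l}$ with $4k-3\le l\le4k$, when they exist. Orthonormalize the list, omitting dependent vectors, and complete it to a basis.

Fix $j$ and $i\ge0$ with $s_{j,2^i}>0$, and put $k_i=\lceil2^{i-1}\rceil$. Let $T_j^{(i)}$ be the part of (2) with $2^i\le l<2^{i+1}$. Since $4k_i\ge2^{i+1}$, its matrix is supported in a square of side at most $9\nu(j,k_i)$. By the Cauchy–Schwarz inequality,

$$|T_j^{(i)}|_{\mathbf e}\le9\nu(j,k_i)\,2^{i/2}s_{j,2^i}\le18\sum_{2^{i-1}<k\le2^i}\nu(j,k)t_{j,k}.$$

Summing over $i$ proves the lemma. ∎

### 6.2 Proof of Lemma 4.2

With the notation (2), take independent standard normal variables $\xi_i^{j,l}$ and $Y_i$, and set

$$X_i=\sum_{j,l}\sqrt{s_l(T_j)}\,\big(\xi_i^{j,l}u_{j,l}+\xi_{i-j}^{j,l}v_{j,l}\big).$$

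The series converges in $L^2$ and defines a stationary Gaussian sequence. Among the positive lags, the term $(j,l)$ contributes only at lag $j$, where it gives the $l$-th term of (2). ∎

### 6.3 Proof of Lemma 4.3

We treat separately one matrix of large rank and many matrices of small rank.

**Step 1.** *For $\gamma$ small enough and $N\ge1/\gamma$, some $N\times N$ contraction $B$ satisfies $\rho(QBQ^T;\gamma N^2,\gamma N)\ge\sqrt{\gamma N}$ for every isometry $Q$.*

Call a contraction *bad* if this fails for some $Q$. Fix $\varepsilon=10^{-7}$, an integer $q\ge32/\varepsilon^2$ and $n=qN$. Require $\sqrt{8\gamma}<\varepsilon/2$. For a bad $B$, Lemma 6.3 gives an isometry $U$ such that $M=UBU^T$ satisfies the hypotheses of Lemma 6.4. So $M$ is within $2\varepsilon\sqrt N$ of a member of $\mathcal P_N$ outside a set $\Omega$ of at most $11\gamma n^2$ positions.

On $\Omega$, approximate $M$ by an $\varepsilon\sqrt N$-net of the Euclidean ball of radius $\sqrt N$. The number of choices for the member of $\mathcal P_N$, the set $\Omega$ and the net point is at most

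$$\exp(\omega(\gamma)qN^2)\left(\frac{e}{11\gamma}\cdot\frac3\varepsilon\right)^{11\gamma q^2N^2}\le e^{N^2}$$

for small $\gamma$. All these matrices $M$ therefore lie in at most $e^{N^2}$ Hilbert–Schmidt balls of radius $3\varepsilon\sqrt N$.

Suppose that $UBU^T$ and $U'B'U'^T$ lie in the same ball. Their difference $\Delta$ satisfies $\|\Delta\|_2\le\eta=6\varepsilon\sqrt N$. Write $U'^TU=O\Sigma$, with $O$ orthogonal and $0\le\Sigma\le I$. Then

$$\|(I-\Sigma)B\|_2^2\le\operatorname{tr}\big(B^T(I-\Sigma^2)B\big)=\|(I-U'U'^T)\Delta U\|_2^2\le\eta^2.$$

By transposition, $\|B(I-\Sigma)\|_2\le\eta$ as well. Since $U'^T\Delta U'=O\Sigma B\Sigma O^T-B'$, we obtain $\|B'-OBO^T\|_2\le3\eta$.

The group $SO(N)$ is the image of the skew-symmetric matrices of norm at most $\pi$ under the exponential map, which is 1-Lipschitz on them for the operator norm. Hence $O(N)$ has an $\varepsilon$-net for this norm with at most

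$$2(1+2\pi/\varepsilon)^{N(N-1)/2}\le(8/\varepsilon)^{N^2/2}$$

points. It follows that the bad contractions are covered by $e^{N^2}(8/\varepsilon)^{N^2/2}$ Hilbert–Schmidt balls of radius $20\varepsilon\sqrt N$.

We now compare volumes in dimension $N^2$. A standard Gaussian matrix $G$ has $\mathbb E\|G\|\le2\sqrt N$ (Davidson and Szarek, 2001), so $\mathbb P(\|G\|\le4\sqrt N)\ge1/2$. Its density is at most $(2\pi)^{-N^2/2}$ everywhere, and at least $(2\pi e)^{-N^2/2}$ on $\{\|G\|_2\le N\}$. After rescaling, this gives

$$\frac{\operatorname{vol}\{\|B\|_2\le\sqrt N\}}{\operatorname{vol}\{\|B\|\le1\}}\le2(16e)^{N^2/2}\le14^{N^2}.$$

The covering balls thus occupy a fraction of the contractions that is at most

$$\big(e\sqrt{8/\varepsilon}\cdot20\varepsilon\cdot14\big)^{N^2}\le(2200\sqrt\varepsilon)^{N^2}<1.$$

So some contraction is not bad.

**Step 2.** *There is a universal $\Lambda\ge1$ such that the following holds for $\gamma$ small enough and all sufficiently large even $d$. If every $N_j\le d$ and $D\ge\Lambda d$, there are $d\times d$ contractions $B_j$ of rank $N_j$ such that, for every isometry $Q$, the indices satisfying (1) have weight at most $D/2$.*

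Now fix $\varepsilon=1/16$, $q=2^{20}$, $n=qd$ and $\kappa=11\gamma n^2$. Let $B_j=O_j\Pi_jO_j'$, where $\Pi_j$ is a coordinate projection of rank $N_j$ and all the $O_j,O_j'$ are independent Haar matrices in $SO(d)$.

For a unit vector $x$, the function $(\sum_j\|B_jx\|^2)^{1/2}$ of these matrices is 1-Lipschitz and has mean at most $\sqrt{D/d}$. The same is true with $B_j^T$ in place of $B_j$. Lemma 6.2 and a $1/2$-net of the sphere show that

$$\Big\|\sum_jB_j^TB_j\Big\|\le\frac{16D}d,\qquad\Big\|\sum_jB_jB_j^T\Big\|\le\frac{16D}d,\tag{3}$$

except with probability at most $2\cdot5^de^{-c_0D}$. This is less than $1/2$ for large $\Lambda$.

Fix an isometry $U_0:\mathbb R^d\to\mathbb R^n$ with rows $z_a^T$, and put $M=U_0B_jU_0^T$. Then $\|M\|_2^2=N_j$. The entry $M_{ab}$ has the law of $\|z_a\|\|z_b\|\langle\theta,\Pi_j\theta'\rangle$, where $\theta,\theta'$ are independent and uniform on the sphere. We have

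$$\mathbb E\langle\theta,y\rangle^4\le\frac{3\|y\|^4}{d^2},\qquad\mathbb E\|\Pi_j\theta'\|^4\le\frac{3N_j^2}{d^2},\qquad\sum_a\|z_a\|^4\le d.$$

Therefore $\mathbb E\sum_{a,b}M_{ab}^4\le9N_j^2/d^2$. By the Cauchy–Schwarz inequality, the $\lfloor2\kappa\rfloor$ largest squared entries have expected sum at most

$$3N_j\sqrt{2\kappa}/d=3N_jq\sqrt{22\gamma}\le N_j/2$$

for small $\gamma$. Thus $\mathbb E\sigma(M;2\kappa)^2\ge N_j/2$. Since $\sigma(M;2\kappa)\le\sqrt{N_j}$, it follows that $\mathbb E\sigma(M;2\kappa)\ge\sqrt{N_j}/2$.

For any fixed matrix $P$,

$$2\sigma(M;2\kappa)\le\sigma(M-P;\kappa)+\sigma(-M-P;\kappa).$$

As $d$ is even, $M$ and $-M$ have the same law, so $\mathbb E\sigma(M-P;\kappa)\ge\sqrt{N_j}/2$. The function $\sigma(M-P;\kappa)$ is $\sqrt2$-Lipschitz in $(O_j,O_j')$, and Lemma 6.2 gives

$$\mathbb P\big(\sigma(M-P;\kappa)\le\sqrt{N_j}/4\big)\le\exp(-c_0dN_j/32).\tag{4}$$

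Call $j$ *compressible for $U_0$* if the event in (4) occurs for some $P\in\mathcal P_{N_j}$. For small $\gamma$, this has probability at most $\exp(-c_0dN_j/64)$. These events are independent over $j$.

Let $\mathcal U$ be an $\varepsilon$-net of the isometries for the operator norm, with $|\mathcal U|\le48^{qd^2}$. There are at most $2^D$ sets of indices. So the probability that the compressible indices have weight at least $D/8$ for some $U_0\in\mathcal U$ is at most

$$48^{qd^2}\,2^D\exp(-c_0dD/512)<1/2$$

for large $\Lambda$ and $d$. Fix matrices $B_j$ for which this event does not occur and (3) holds.

Suppose that, for some $Q$, the indices satisfying (1) have weight greater than $D/2$. Lemma 6.3 gives $U$, $E$ and a set of weight at least $D/4$ on which its conclusion holds. By (3),

$$\sum_j\big(\|EB_j\|_2^2+\|B_jE\|_2^2\big)\le128D/q.$$

The indices whose term exceeds $1024N_j/q$ have weight at most $D/8$. Hence, if $\sqrt{8\gamma}<1/32$, a set of weight at least $D/8$ satisfies

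$$\rho(UB_jU^T;9\gamma n^2,\gamma N_j)<\varepsilon\sqrt{N_j}.$$

Apply Lemma 6.4 to these indices, and replace $U$ by a nearest $U_0\in\mathcal U$. This moves $UB_jU^T$ by at most $2\varepsilon\sqrt{N_j}$. Since $4\varepsilon=1/4$, all these indices are compressible for $U_0$, a contradiction.

**Step 3.** Fix $\gamma$ small enough for both steps, and put $d=2\lfloor D/(2\Lambda)\rfloor$. Choose $\delta=4^{-p}\le\gamma/(4\Lambda^2)$ so small that $D\ge1/\delta$ makes $d\ge\max(D/(2\Lambda),1/\gamma)$ and makes $d$ large enough for Step 2.

If every $N_j\le d$, use Step 2. Otherwise apply Step 1 to one index with $N_j>d$, and set the other matrices equal to zero. Extend all the matrices by zero to $\mathbb R^D$. The lemma follows, since $\delta D^2\le\gamma d^2$, $\delta\le\gamma$ and $\delta D\le\min(d,D/2)$. ∎

### 6.4 Proof of Lemma 4.4

We place the matrices of Lemma 4.3 on orthogonal blocks and show that their costs add up in every basis. We may assume $\Phi=\Phi(w)>0$.

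**Choice of scales.** If $w_jt_{j,k}\to0$, put $\tau_n=t^*_{2^{n+1}-1}$ for $n\ge0$. When $\tau_n>0$, let $A_n$ consist of the pairs in places $2^n,\dots,2^{n+1}-1$ of the rearrangement. With $a_n=4^n\tau_n$, grouping terms gives

$$\sup_na_n\le\Phi\le8\sum_na_n.$$

If the array does not tend to zero, take instead disjoint sets $A_n$ of $2^n$ pairs on which it exceeds a fixed $\tau>0$, and put $\tau_n=\tau$. Whenever $\Phi=\infty$, replace $\tau_n$ by $\min(\tau_n,4^{-n})$.

In all cases, the sequence $a_n=4^n\tau_n$ is now bounded, $\Phi\le8\sum a_n$, and $w_jt_{j,k}\ge\tau_n$ on $A_n$.

Call $n$ *regular* if $a_n>0$ and $a_{n'}\le2^{(n'-n)/2}a_n$ for all $n'>n$. If $a_n>0$, a maximizer $n^*$ of $2^{-n'/2}a_{n'}$ over $n'\ge n$ is regular, and $a_n\le2^{-(n^*-n)/2}a_{n^*}$. Hence

$$\Phi\le32\sum_{n\text{ regular}}a_n.$$

Let $g$ be the least integer with $2^{g/2}\ge16\delta^{-3/2}$. Suppose that $\Phi<\infty$ and that the regular $n<g$ carry at least half of the last sum. Then $\Phi\le64\cdot4^gt_1^*$. A single operator of rank one proves the lemma in this case, because $|T|_{\mathbf e}\ge\|T\|$.

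Otherwise, some residue class modulo $g$ contains a set $\mathcal N$ of regular integers $n\ge g$ with

$$\sum_{n\in\mathcal N}a_n\ge\Phi/(64g).\tag{5}$$

**Construction.** For $n\in\mathcal N$, let $N_{j,n}$ be the number of $k$ with $(j,k)\in A_n$, so that $\sum_jN_{j,n}=2^n$. Take the matrices $B_{j,n}$ of Lemma 4.3, with $B_{j,n}=0$ when $N_{j,n}=0$. Let them act on mutually orthogonal subspaces of $\mathcal H$ of dimensions $2^n$. Set $T_j=0$ if $w_j=0$, and otherwise define

$$w_jT_j=\bigoplus_{n\in\mathcal N}\tau_n\sqrt{N_{j,n}}\,B_{j,n}.$$

The largest $k$ with $(j,k)\in A_n$ is at least $N_{j,n}$. By (A1), every $(j,k)\in A_n$ therefore satisfies $w_js_{j,k}\ge\tau_n\sqrt{N_{j,n}}$. The nonzero singular values of $T_j$ are thus bounded by distinct terms of $(s_{j,k})_k$, which gives $s_k(T_j)\le s_{j,k}$.

**One scale.** Fix a basis, and let $M_j$ be the matrix of $w_jT_j$. For $n\in\mathcal N$ and $D=2^n$, write

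$$M_j=L_j+\tau_n\sqrt{N_{j,n}}\,QB_{j,n}Q^T+R_j.$$

Here $L_j$ collects the earlier blocks, $R_j$ collects the later ones, and $Q$ is the isometry that sends a vector of block $n$ to its coordinates. The spacing of $\mathcal N$ and the regularity of $n$ give

$$\sum_j\operatorname{rank}L_j\le2^{1-g}D\le\tfrac12\delta^2D,$$

$$\sum_j\|R_j\|_2\le\sum_{n'\ge n+g}2^{-n'}a_{n'}\le4\cdot2^{-g/2}\tau_nD\le\tfrac14\delta^{3/2}\tau_nD.$$

The indices with $\operatorname{rank}L_j>\delta N_{j,n}$ have weight at most $\delta D/2$. By Lemma 4.3, there remains a set of weight at least $\delta D/2$ on which

$$\sigma(M_j;\delta D^2)\ge\sqrt\delta\,\tau_nN_{j,n}-\|R_j\|_2.$$

Sum over this set and multiply by $\sqrt\delta D=2^{n-p}$. We obtain

$$\sum_j2^{n-p}\sigma(M_j;4^{n-p})\ge\tfrac14\delta^2a_n.\tag{6}$$

**Summation.** We use an inequality of Stechkin's type:

$$\sum_{i\ge0}2^i\sigma(M;4^i)\le2\sum_{k,l}|M_{kl}|.\tag{7}$$

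To check it, rearrange the absolute entries of $M$ in decreasing order. The left side is then a weighted sum of $\ell^2$ norms of tails of this sequence. The sequence is a nonnegative combination of indicators of initial segments, so by Minkowski's inequality it suffices to treat one segment. For a segment of length $u$, the left side is at most $\sum_{4^i<u}2^i\sqrt u\le2u$.

Combining (5), (6) and (7) gives

$$\sum_jw_j|T_j|_{\mathbf e}\ge\frac{\delta^2}8\sum_{n\in\mathcal N}a_n\ge\frac{\delta^2}{512g}\,\Phi.\qquad∎$$

## 7. Conclusion

Given summable bounds on the singular values of the autocovariances, the rates of the covariance coefficient that a choice of basis can guarantee are exactly those allowed by some numbering of the singular vectors. For the polynomial and geometric classes of Section 5, the need for a common basis costs a factor $m$. The lower bounds concern the dependence hypothesis of the kernel limit theorems; they do not assert that asymptotic normality fails for the sequences constructed here.
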